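# A Short Proof for the Testification of Condorcet Winners in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

### Abstract

A testification algorithm for dueling bandits must name the Condorcet winner (CW) if there is one and report its absence otherwise. Haddenhorst, Bengs, Brandt and Hüllermeier showed that their noisy tournament sampling algorithm does so with nearly optimal expected sample complexity. We give a short, self-contained proof with explicit constants. Its key step is that the algorithm always returns the correct answer for one random tournament, which has independent edges and does not depend on the sampling strategy. The argument also shows that the published confidence parameter needs a correction in one case, namely three arms with unequal error levels. We include a direct proof of the lower bound and a small modification of the algorithm that removes the remaining logarithmic gap.

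## 1 INTRODUCTION

In a dueling bandits problem, a learner repeatedly selects two of $m$ arms and sees which one wins a noisy comparison. A *Condorcet winner* (CW) is an arm that wins against each other arm with probability above $1/2$. Since preferences can be cyclic, there may be no such arm. Haddenhorst et al. [2021a] therefore proposed the *testification* problem, in which the learner must either find the CW or declare that none exists.

Their main theorem (Theorem 5.3 there) concerns *noisy tournament sampling* (NTS), which turns a deterministic algorithm for tournaments into an algorithm for noisy duels. It states that NTS meets the prescribed error levels for every deterministic algorithm, and that a correct deterministic algorithm yields a sample complexity proportional to its number of queries. Their analysis draws on characterizations of the partial graphs at which NTS stops (their Proposition A.3 and Lemma A.4), a lemma on sequential tests (B.1) and a lemma on deterministic algorithms (E.1). Passive sampling is the subject of a separate theorem.

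In this paper, we avoid analyzing the graph at which NTS stops. We let *every* pair of arms finish its sequential test in advance, whether or not NTS ever samples it. The results form a random tournament $H$, and

$$\text{the output of NTS is the correct answer for } H.$$

The sampling strategy and the stopping time thus drop out of the error probability. No characterization of partial graphs is needed, and one argument covers both active and passive sampling (Section 5). The only lemma is the gambler's ruin estimate, which we prove in a few lines.

We obtain the theorem with its published parameters except when $m=3$ and $\alpha>\beta$. There the published statement can fail, as we show by an example, and we prove it with a corrected confidence parameter. We also prove the lower bound of Haddenhorst et al. (Section 4) and close the gap of $\ln m$ between the two bounds (Section 6). The proofs follow the references, and Section A contains the entire proof of the main theorem.

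## 2 RELATED WORK

The problem, the algorithm NTS and the bounds reproved here are due to Haddenhorst et al. [2021a]; see also the thesis of Haddenhorst [2023]. Our comparison with their proof follows the account that their main text gives of its supplement. We have not compared it line by line with the supplement or the thesis. As in their work, the error bound ultimately comes from the error probabilities of individual edges.

The test applied to each pair is the sequential probability ratio test of Wald [1945], and its analysis is the classical gambler's ruin calculation [Feller, 1968]. Gu and Xu [2023] use the same test for noisy sorting. Simulating a decision tree by repeated noisy queries is standard [Feige et al., 1994], as is drawing all observations in advance [Lattimore and Szepesvári, 2020, Section 4.6].

For the lower bound we follow the usual change of measure [Kaufmann et al., 2016], proved directly through the easy half of the variational formula of Donsker and Varadhan [1975]. We claim no new method there. Instance-dependent bounds for identifying a CW that is promised to exist are given by Haddenhorst et al. [2021b], Maiti et al. [2024] and Saad et al. [2026].

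Finally, finding a maximum without a factor $\ln m$ goes back to Feige et al. [1994]. The idea of making an arm harder to defeat as it accumulates wins appears in the streaming algorithms of Assadi and Wang [2020] and Jin et al. [2021]. Section 6 adapts it to an arbitrary deterministic testification algorithm.

## 3 THE DUELING BANDITS SETTING

Let $m\ge2$ and $[m]=\{1,\dots,m\}$. An instance is a matrix $\mathbf Q=(q_{i,j})\in[0,1]^{m\times m}$ with $q_{i,j}+q_{j,i}=1$. In each step the learner chooses two distinct arms $i,j$, possibly at random, and $i$ wins the duel with probability $q_{i,j}$, independently of the past.

Put $h_{i,j}=|q_{i,j}-1/2|$. For $h\in(0,1/2)$, let $\mathcal Q_m^h$ be the set of instances with $h_{i,j}>h$ for all $i\ne j$. Throughout, we write

$$r=\frac{1/2+h}{1/2-h},\qquad\text{so that}\qquad \ln r=2\operatorname{artanh}(2h)\ge4h .$$

## 4 THE TESTIFICATION PROBLEM

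For an algorithm $\mathcal A$, let $T^{\mathcal A}$ be its number of duels and $\mathbf D(\mathcal A)\in[m]\cup\{\neg\mathrm{CW}\}$ its output. We say that $\mathcal A$ *solves* $\mathcal P^{m,h,\alpha,\beta}$ if, for every $\mathbf Q\in\mathcal Q_m^h$, it stops almost surely and

- returns the CW with probability at least $1-\alpha$ if $\mathbf Q$ has one;
- returns $\neg\mathrm{CW}$ with probability at least $1-\beta$ otherwise.

The following is Theorem 4.1 of Haddenhorst et al. [2021a] with an explicit constant.

**Theorem 4.1.** *Let $h_0,\gamma_0\in(0,1/2)$ and $c=(1-2\gamma_0)^2(1/4-h_0^2)/4$. Let $h\in(0,h_0)$, $\alpha,\beta\in(0,\gamma_0)$ and $\gamma=\max\{\alpha,\beta\}$. If $\mathcal A$ solves $\mathcal P^{m,h,\alpha,\beta}$ and $\mathbf Q\in\mathcal Q_m^h$ has CW $i$, then*

$$\mathbb E_{\mathbf Q}[T^{\mathcal A}]\ge c\sum_{j\ne i}h_{i,j}^{-2}\ln(1/\gamma).$$

*Consequently, $\sup_{\mathbf Q\in\mathcal Q_m^h}\mathbb E_{\mathbf Q}[T^{\mathcal A}]\ge c(m-1)h^{-2}\ln(1/\gamma)$.*

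## 5 TESTIFICATION VIA ONE RANDOM TOURNAMENT

### 5.1 GRAPH-THEORETICAL NOTIONS

A *tournament* on $[m]$ orients every pair of arms. Its *answer* $\operatorname{ans}(G)$ is the arm $i$ with $i\to j$ for all $j\neq i$ if there is one, and $\neg\mathrm{CW}$ otherwise. The correct output for $\mathbf Q$ is $\operatorname{ans}(G_{\mathbf Q})$, where $i\to j$ in $G_{\mathbf Q}$ if and only if $q_{i,j}>1/2$. An *extension* of a graph that orients only some of the pairs is a tournament containing it.

A *deterministic sequential testing algorithm* (DSTA) $\mathcal A_{\rm Bin}$ adaptively queries distinct pairs of an unknown tournament $G$ and then halts with an output. It is *correct* if the output is $\operatorname{ans}(G)$ for every $G$. Its worst-case number of queries is denoted by $T^{\mathcal A_{\rm Bin}}$.

There is an elementary correct DSTA with at most $2m-3$ queries. It passes through the arms and keeps the winner of each query, which rules out all arms but one in $m-1$ queries. It then queries the remaining pairs containing the survivor. The optimal number of queries is $2m-\lfloor\log_2m\rfloor-2$ [Bollobás and Eldridge, 1978, Balasubramanian et al., 1997, Procaccia, 2008].

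### 5.2 NOISY TOURNAMENT SAMPLING

Given a confidence parameter $\gamma'\in(0,1/2)$, put

$$b=\Big\lceil\log_r\frac{1-\gamma'}{\gamma'}\Big\rceil+1 .$$

The *match* between $i$ and $j$ consists of their duels up to the first time that one of them leads by $b$ wins. The algorithm $\mathcal A^{\rm NTS}$ maintains a graph $\hat G$, which initially has no edges, by two rules:

1. When $i$ wins its match against $j$, add $i\to j$ to $\hat G$.
2. As soon as all extensions of $\hat G$ have the same answer, stop and return it.

This is the algorithm of Haddenhorst et al. in other notation. With $w$ wins in $n$ duels, their test reads $w/n>1/2+(b-1)/(2n)$, which says that the lead $2w-n$ is at least $b$.

There are two ways of choosing the duels.

- **Passive scenario.** An arbitrary strategy chooses them, subject to sampling every pair infinitely often almost surely.
- **Active scenario.** For each query of a DSTA $\mathcal A_{\rm Bin}$, the corresponding match is played and its result is passed to $\mathcal A_{\rm Bin}$. If $\mathcal A_{\rm Bin}$ halts before NTS stops, all further pairs are drawn uniformly at random.

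We understand each pair to be oriented only once. Otherwise $\hat G$ could acquire two opposite edges and leave the class of graphs on which the original stopping rule is defined. This convention plays no role when a correct DSTA is used, since then no pair is sampled after its match.

The next lemma describes a single match, with $S_n$ standing for the lead of the truly better arm.

**Lemma 5.1 (Gambler's ruin).** *Let $S_n$ start at $0$ and take independent steps, equal to $+1$ with probability $q>1/2+h$ and to $-1$ otherwise. For positive integers $a,a'$, let $\tau$ be its hitting time of $\{-a,a'\}$ and let $p=\mathbb P(S_\tau=-a)$. Then $\tau$ is almost surely finite,*

$$\mathbb E[\tau]\le\frac{\mathbb E|S_\tau|}{2h},\qquad\text{and}\qquad p\le r^{-a}.$$

*If $a=a'$, then moreover $p\le1/(1+r^a)$.*

### 5.3 THE PASSIVE AND ACTIVE SCENARIOS

We can now state the main theorem, which combines Theorems 5.2 and 5.3 of Haddenhorst et al. [2021a].

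**Theorem 5.2.** *Let $h\in(0,1/2)$ and $\alpha,\beta\in(0,1)$. Put $\gamma'=\min\{\alpha/m,\ \beta/(m-1)\}$, unless $m=3$ and $\alpha>\beta$, in which case put $\gamma'=\beta/3$.*

*(i) $\mathcal A^{\rm NTS}$ solves $\mathcal P^{m,h,\alpha,\beta}$ in the passive scenario, and in the active scenario with any DSTA, correct or not.*

*(ii) In the active scenario with a correct DSTA $\mathcal A_{\rm Bin}$, every $\mathbf Q\in\mathcal Q_m^h$ satisfies*

$$\mathbb E_{\mathbf Q}\big[T^{\mathcal A^{\rm NTS}}\big]\le T^{\mathcal A_{\rm Bin}}\,h^{-2}\ln(1/\gamma').$$

*Part (ii) also holds for every other choice of $\gamma'\in(0,1/2)$.*

For $\alpha=\beta=\gamma$ we have $\gamma'=\gamma/m$, which gives their Corollary 5.4.

**Corollary 5.3.** *Let $\gamma\in(0,1/2)$. With any correct DSTA making at most $2m$ queries, $\mathcal A^{\rm NTS}$ solves $\mathcal P^{m,h,\gamma,\gamma}$ with expected sample complexity at most*

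$$2mh^{-2}\ln(m/\gamma)\in\mathcal O\big(m\ln(m)\,h^{-2}\ln(1/\gamma)\big).$$

### 5.4 THE CASE OF THREE ARMS

The published theorem uses $\gamma'=\min\{\alpha/m,\beta/(m-1)\}$ in all cases. An exception for three arms cannot be avoided.

**Proposition 5.4.** *Let $m=3$, $h=1/42$, $\alpha=3/20$ and $\beta=1/10$. With $\gamma'=\min\{\alpha/3,\beta/2\}=1/20$, the algorithm $\mathcal A^{\rm NTS}$ does not solve $\mathcal P^{m,h,\alpha,\beta}$, whichever DSTA is used.*

## 6 REMOVING THE LOGARITHMIC FACTOR

The factor $\ln m$ in Corollary 5.3 arises because every match is played at confidence $\gamma/m$. It disappears if the margin needed to defeat an arm grows with its winning streak.

Fix $\gamma\in(0,1/2)$ and a correct DSTA $\mathcal A_{\rm Bin}$, and put $u=\lceil\log_r(4/\gamma)\rceil$. The algorithm $\mathcal A^{\rm streak}$ gives each arm $i$ a counter $k_i$, initially $1$, and handles each query $\{i,j\}$ of $\mathcal A_{\rm Bin}$ as follows:

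1. Duel $i$ and $j$ until $i$ trails by $k_iu$ or $j$ trails by $k_ju$. The trailing arm loses the match.
2. Increase the winner's counter by $1$, reset the loser's counter to $1$, and pass the result to $\mathcal A_{\rm Bin}$.

When $\mathcal A_{\rm Bin}$ halts, $\mathcal A^{\rm streak}$ returns its output.

**Theorem 6.1.** *$\mathcal A^{\rm streak}$ solves $\mathcal P^{m,h,\gamma,\gamma}$, and every $\mathbf Q\in\mathcal Q_m^h$ satisfies*

$$\mathbb E_{\mathbf Q}\big[T^{\mathcal A^{\rm streak}}\big]\le\tfrac32\,T^{\mathcal A_{\rm Bin}}\,h^{-2}\ln(1/\gamma).$$

With the elementary DSTA of Section 5.1, this is at most $3mh^{-2}\ln(1/\gamma)$. By Theorem 4.1, the optimal worst-case expected sample complexity is therefore $\Theta(mh^{-2}\ln(1/\gamma))$ for $h$ and $\gamma$ bounded away from $1/2$.

## 7 CONCLUSION

The output of noisy tournament sampling is the answer of a single random tournament, and the sampling strategy affects only how long it takes to find that answer. This reduces the main theorem on CW testification to the gambler's ruin estimate and a product over the arms. The identity uses nothing about Condorcet winners, so it holds equally when $\operatorname{ans}$ is replaced by any other function of a tournament.

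# Supplementary Material

## A PROOF OF THE MAIN THEOREM

**Proof of Lemma 5.1.** Since $S_n-(2q-1)n$ is a martingale and $2q-1>2h$, we have $2h\,\mathbb E[\tau\wedge n]\le\mathbb E[S_{\tau\wedge n}]\le a'$. Letting $n\to\infty$ shows that $\tau$ is almost surely finite and that $2h\,\mathbb E[\tau]\le\mathbb E[S_\tau]\le\mathbb E|S_\tau|$.

The quantity $q/r+(1-q)r$ equals $1$ at $q=1/2+h$ and decreases in $q$. Hence $r^{-S_{\tau\wedge n}}$ is a bounded supermartingale, and

$$p\,r^{a}+(1-p)\,r^{-a'}\le1 .$$

This gives $p\le r^{-a}$, and for $a=a'$ it rearranges to $p\le1/(1+r^a)$. ∎

**Proof of Theorem 5.2.** Draw in advance an independent infinite sequence of duel outcomes for each pair, and let the $n$-th duel of a pair reveal the $n$-th entry of its sequence. By Lemma 5.1, each sequence almost surely determines the winner of a match. Let $H$ be the tournament formed by all $\binom m2$ results. Its edges are independent, and each is reversed relative to $G_{\mathbf Q}$ with probability at most $1/(1+r^b)\le\gamma'$.

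*The output.* At all times $H$ is an extension of $\hat G$, so NTS can only return $\operatorname{ans}(H)$. Almost surely, a run that never stopped would sample every pair infinitely often. In the passive scenario this is the assumption, and in the active scenario finitely many finite matches are followed by uniform sampling. But such a run reaches $\hat G=H$ and then stops. Hence NTS stops almost surely, and

$$\mathbf D(\mathcal A^{\rm NTS})=\operatorname{ans}(H). \tag{1}$$

*The error.* If $\mathbf Q$ has CW $i$, then $\operatorname{ans}(H)=i$ unless one of the $m-1$ edges at $i$ is reversed. This happens with probability at most $(m-1)\gamma'\le\alpha$.

If $\mathbf Q$ has no CW, then $m\ge3$ and every arm $i$ has $d_i\ge1$ incoming edges in $G_{\mathbf Q}$. For $\operatorname{ans}(H)=i$, all of them must be reversed. Different arms have disjoint sets of incoming edges, so by independence

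$$\mathbb P\big(\operatorname{ans}(H)=\neg\mathrm{CW}\big)\ge\prod_{i=1}^m\big(1-\gamma'^{\,d_i}\big).$$

For $m=3$, the product is at least $1-3\gamma'\ge1-\beta$. For $m\ge4$, the $d_i$ have average $(m-1)/2>1$, so one of them is at least $2$. The product is then at least

$$(1-\gamma')^{m-1}(1-\gamma'^2)\ \ge\ (1-\gamma')^2-(m-3)\gamma'-\gamma'^2\ =\ 1-(m-1)\gamma'\ \ge\ 1-\beta .$$

This proves (i).

*The cost.* Let $\mathcal A_{\rm Bin}$ be correct. If it halts, it would have given the same output on every extension of the current $\hat G$. All these extensions thus have the same answer, and NTS stops as well. The run therefore consists of at most $T^{\mathcal A_{\rm Bin}}$ matches. Each is played on a pair not sampled before, so by Lemma 5.1 its expected length given the past is at most

$$\frac b{2h}\le\frac1{2h}\Big(\frac{\ln(1/\gamma')}{4h}+2\Big)\le\Big(\frac18+\frac1{2\ln2}\Big)\frac{\ln(1/\gamma')}{h^2}\le\frac{\ln(1/\gamma')}{h^2}.$$

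Here we used only $\ln r\ge4h$ and $h,\gamma'<1/2$. Summing over the matches proves (ii). ∎

## B PROOF OF PROPOSITION 5.4

Here $r=11/10$ and $b=\lceil\log_r19\rceil+1$, so $r^b<19r^2<24$. Define $q$ by $(q/(1-q))^b=24$. Then $q>1/2+h$, so the instance with $q_{1,2}=q_{2,3}=q_{3,1}=q$ lies in $\mathcal Q_3^h$. It has no CW.

Exchanging wins and losses maps the matches won by the worse arm bijectively to those won by the better arm, and it multiplies their probabilities by $(q/(1-q))^b=24$. Each edge of $H$ is therefore reversed with probability exactly $p=1/25$. A directed triangle acquires a CW precisely when one or two of its edges are reversed. By (1), the error probability is $3p(1-p)=72/625>1/10=\beta$. ∎

## C PROOF OF THEOREM 4.1

Fix $j\ne i$ and let $N$ be the number of duels between $i$ and $j$. It suffices to show $\mathbb E_{\mathbf Q}[N]\ge c\,h_{i,j}^{-2}\ln(1/\gamma)$, so we may assume $\mathbb E_{\mathbf Q}[N]<\infty$.

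Obtain $\mathbf Q'$ from $\mathbf Q$ by replacing $q=q_{i,j}$ with $q'=1/2-\min\{h_{i,j},h_0\}$, and $q_{j,i}$ with $1-q'$. Then $\mathbf Q'\in\mathcal Q_m^h$, and $i$ is not a CW of $\mathbf Q'$. The output $i$ thus has probability at least $1-\gamma$ under $\mathbf Q$ and at most $\gamma$ under $\mathbf Q'$.

Let $L$ be the log-likelihood ratio of the observed run under $\mathbf Q$ against $\mathbf Q'$. Only the $N$ duels between $i$ and $j$ contribute to it, and their contributions are bounded almost surely under $\mathbf Q$. With $0\ln0=0$, Wald's identity and $\ln x\le x-1$ give

$$\mathbb E_{\mathbf Q}[L]=\mathbb E_{\mathbf Q}[N]\Big(q\ln\frac q{q'}+(1-q)\ln\frac{1-q}{1-q'}\Big)\le\mathbb E_{\mathbf Q}[N]\,\frac{(q-q')^2}{q'(1-q')}\le\mathbb E_{\mathbf Q}[N]\,\frac{4h_{i,j}^2}{1/4-h_0^2}. \tag{2}$$

Put $\lambda=\ln\frac{1-\gamma}\gamma>0$. Let $F=\lambda$ if the output is $i$, and $F=-\lambda$ otherwise. Summing over finite runs, conditionally on the internal randomness of $\mathcal A$, we get

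$$\mathbb E_{\mathbf Q}\big[e^{F-L}\big]\le\mathbb E_{\mathbf Q'}\big[e^F\big]\le\gamma e^\lambda+(1-\gamma)e^{-\lambda}=1 .$$

Jensen's inequality now yields

$$\mathbb E_{\mathbf Q}[L]\ge\mathbb E_{\mathbf Q}[F]\ge(1-2\gamma)\lambda\ge(1-2\gamma)^2\ln(1/\gamma). \tag{3}$$

The last step holds because concavity gives $\ln(1-\gamma)\ge2\gamma\ln(1/2)\ge2\gamma\ln\gamma$.

Since $\gamma<\gamma_0$, inequalities (2) and (3) give the required bound on $\mathbb E_{\mathbf Q}[N]$. Summing over $j$ proves the first claim, and letting all $h_{i,j}$ decrease to $h$ proves the second. ∎

## D PROOF OF THEOREM 6.1

Draw the duels in advance as in Section A, and put $\varepsilon=r^{-u}\le\gamma/4<1/8$. At most $T^{\mathcal A_{\rm Bin}}$ matches are played, each on a new pair. Since $\mathcal A_{\rm Bin}$ is correct, its output is the answer of every tournament that extends the match results.

*The cost.* A match whose loser has counter $k$ ends with margin $ku$, and it changes $\sum_i(k_i-1)$ by $2-k$. This sum starts at $0$ and is never negative. The losers' counters therefore add up to at most $2T^{\mathcal A_{\rm Bin}}$, and the final margins add up to at most $2uT^{\mathcal A_{\rm Bin}}$.

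By Lemma 5.1, applied conditionally on the past, the expected length of each match is at most its expected final margin divided by $2h$. Hence

$$\mathbb E_{\mathbf Q}\big[T^{\mathcal A^{\rm streak}}\big]\le\frac uh\,T^{\mathcal A_{\rm Bin}}\le\Big(\frac{\ln(4/\gamma)}{4h^2}+\frac1h\Big)T^{\mathcal A_{\rm Bin}}\le\Big(\frac34+\frac1{2\ln2}\Big)\frac{\ln(1/\gamma)}{h^2}\,T^{\mathcal A_{\rm Bin}}.$$

The constant is less than $3/2$. In particular, the algorithm stops almost surely.

*The error with a CW.* If the CW $i$ loses no match, then some extension of the results has answer $i$, so the output is $i$. If it enters its $k$-th match undefeated, its counter is $k$, and by Lemma 5.1 it loses that match with conditional probability at most $\varepsilon^k$. The error probability is thus at most $\sum_{k\ge1}\varepsilon^k\le\gamma$.

*The error without a CW.* Letting $a'\to\infty$ in Lemma 5.1 shows that, in the infinite sequence of a given pair, the worse arm ever leads by $u$ with probability at most $\varepsilon$. These events are independent across pairs.

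The output can be $i$ only if $i$ has won a match against every other arm, since otherwise some extension has an edge into $i$. In particular, $i$ must have led by $u$ against each of the $d_i\ge1$ arms that beat it in $G_{\mathbf Q}$. The error probability is therefore at most $\sum_i\varepsilon^{d_i}$.

Order the arms so that $d_1\le\dots\le d_m$. Counting the edges among the first $k$ arms, as in Landau [1953], gives $kd_k\ge\binom k2$. The integers $d_k$ are thus termwise at least $1,1,1,2,2,3,3,\dots$, and

$$\sum_{i=1}^m\varepsilon^{d_i}\le\varepsilon+\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon\le\gamma .\qquad∎$$
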